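# Lower bounds for particulate transport with reversible blockage: faster particles can nearly halve the flux of a channel bundle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the stationary flux can be in a bundle of $N_c$ coupled channels, each of which closes for a fixed time when it holds $N$ particles. The input is Poisson and the transit times are independent. For a single channel, a constant transit time gives the lowest flux among all laws with the same or a smaller mean. This fails for every $N_c\ge2$. In the limit $N\to\infty$, with the filling time of a channel fixed and shorter than the constant transit time, we construct two-valued transit laws that synchronize the channels. The flux then falls to a lower bound that holds for all laws. For suitable parameters, with $N_c$ and $N$ large, an arbitrarily small speed-up or dispersion of the particles thus removes nearly half of the flux. We also show that the flux of a coupled bundle always lies between $N_c^{1-N}$ and $2-1/N_c$ times that of an uncoupled one. The first constant is optimal for every $N$ and $N_c$, even with constant transit times.

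## I. Introduction

Filters, narrow pores and communication links can stop working when too many objects occupy them at once. In filtration, for example, grains that pass through a hole one by one may clog it when they arrive together [1]. If the obstruction is cleared after some time, the device alternates between open and closed states, and its performance is measured by its stationary flux.

Gabrielli, Talbot and Viot [2] described such a device as a channel with Poisson input that blocks when it holds $N=2$ particles. Reversible blockage [3], larger capacities [4] and Markovian variants [5,6] followed. Barré, Page, Talbot and Viot [7] then studied bundles with a constant transit time $\tau$ and a constant blockage time $\tau_b$, in which the open channels share the input.

Their work raises two questions. First, they showed that sharing always increases the flux when $N=1$, and found more complicated behavior in simulations for $N>1$. In the Markovian model with $N=2$, whether sharing helps depends on the deblocking rate [6]. How much can it gain or lose? Second, they observed that exponential transit times give a single channel a larger flux than constant ones. From a mapping between the two models, they suggested that details of the transport mechanism matter little in the steady state. Is the constant transit time the worst case, and how much can such details matter?

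We show that coupling gains less than a factor of two, and that its worst possible loss is a factor $N_c^{N-1}$. The constant transit time is indeed the worst case for one channel. Our main result is that it is not the worst case for a bundle. For overloaded channels we find the lowest possible flux in the limit $N\to\infty$, and we construct transit laws that attain it.

Queuing theory supplies two classical ingredients: the insensitivity of loss systems [8] and the product form for processor sharing [9]. The mechanism of our example, synchronization caused by a leak, is familiar from pulse-coupled oscillators [10]. Unwanted synchronization is also known in computer networks [11], and a "faster is slower" effect of mechanical origin is known in crowds [12]. We are not aware of an earlier proof of such an effect in blockage models.

Section II treats the single channel. Section III gives general bounds for the bundle and solves two limiting cases. Section IV contains the main results, and Sec. V discusses their scope. The two longer proofs are in the appendices.

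## II. Single channel model

Particles arrive as a Poisson process of intensity $\lambda$. Their transit times are independent, with a law $G$ on $(0,\infty)$ of finite mean, so particles may overtake one another. When $N$ particles are present, the channel closes for a time $\tau_b$, after which it reopens empty. The model of Ref. [7] is $G=\delta_\tau$.

Let $\langle t\rangle$ be the mean length of an open period, and let $M(\lambda)=\lambda\langle t\rangle\ge N$ be the mean number of particles admitted during it. The renewal argument of Ref. [7] gives the stationary flux

$$j(\lambda)=\frac{\lambda}{1+\lambda\tau_b/M(\lambda)}.\tag{1}$$

### A. Constant versus random transit times

**Theorem 1.** *For all $N$, $\lambda$ and $\tau_b$, a transit law $G$ of mean at most $\tau$ gives a single channel at least the flux of the constant transit time $\tau$.*

*Proof.* We interpolate between the two laws, as in Slepian's Gaussian comparison, using the standard perturbation formula for Poisson processes [13]. A particle entering at time $a$ with transit time $s$ covers the interval $[a,a+s)$. For a family $X$ of such intervals, let $F(X)=1$ if no point of $[0,t]$ is covered $N$ times, and $F(X)=0$ otherwise.

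Let $p(z)=\langle F\rangle$ be the probability of no blockage up to time $t$ under the law $(1-z)\delta_\tau+zG$. Expanding in the number of arrivals and differentiating term by term gives

$$p'(z)=\lambda\Big\langle\int (G-\delta_\tau)(ds)\int_0^t da\;F\big(X\cup\{[a,a+s)\}\big)\Big\rangle .$$

The inner integral vanishes if $F(X)=0$. Otherwise the added interval must avoid the part of $[0,t]$ that is covered $N-1$ times. The inner integral therefore equals $\ell_0+\sum_{i\ge1}(\ell_i-s)_+$. Here $\ell_1,\ell_2,\dots$ are the lengths of the complementary intervals that are followed by a point of that set, and $\ell_0$ is the length of the remaining one, if any.

This function of $s$ is convex and nonincreasing, so Jensen's inequality gives $p'(z)\ge0$. Integrating $p(1)\ge p(0)$ over $t$ compares the values of $\langle t\rangle$, and Eq. (1) completes the proof. ∎

Equation (1) involves the blockage time only through its mean. Theorem 1 therefore proves, for every $N$, the ordering of the Markovian and non-Markovian fluxes observed in Ref. [7].

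### B. Dependence on the intensity

**Lemma 2.** *For every $G$ and every $c\ge1$,*

$$M(c\lambda)\le M(\lambda)\le c^{N-1}M(c\lambda).\tag{2}$$

*Proof.* If the intervals between arrivals are shortened and the transit times are kept, each particle finds at least as many predecessors in the channel. The index of the blocking particle can only decrease. This proves the first inequality.

For the second, feed a channel at intensity $c\lambda$ and restart it empty immediately after each blockage. Copy each particle, independently with probability $1/c$, into a second channel. In each run, all $N$ blocking particles are copied with probability $c^{-N}$. When this happens, the second channel has blocked by the end of that run. Wald's identity gives $\langle t\rangle_\lambda\le c^N\langle t\rangle_{c\lambda}$. ∎

## III. Bundle model

From now on we write $n=N_c$. The total intensity is $\Lambda=n\lambda$. Each particle chooses an open channel uniformly at random, and is rejected if there is none.

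Let $\varnothing$ be the state in which all channels are open and empty. Give every arrival a lifetime equal to its transit time plus $\tau_b$. This defines an $M/G/\infty$ queue, and the bundle is in $\varnothing$ whenever that queue is empty. The process is therefore regenerative with cycles of finite mean, and has a unique steady state. Its flux is $J=\Lambda P_o$, where $P_o$ is the stationary probability that some channel is open.

We use the following construction throughout. Every open period of every channel has its own *driver*, an independent Poisson process of rate $\lambda$ marked with transit times. When $k\ge1$ channels are open, their drivers are read according to a common clock $V$, with

$$\frac{dV}{dt}=\frac nk\in[1,n].\tag{3}$$

### A. General bounds

**Proposition 3.** *For every transit law and all parameters,*

$$\frac{1}{1+\lambda\tau_b/N}\le\frac{1}{1+\lambda\tau_b/M(\Lambda)}\le P_o\le\min\Big\{1,\frac{n}{1+\Lambda\tau_b/M(\lambda)}\Big\}.\tag{4}$$

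*Proof.* By the first argument in Lemma 2, the number of particles admitted in an open period lies between the numbers obtained by reading its driver at the constant speeds $n$ and $1$. Let $\nu$ be the stationary rate of blockages. The law of large numbers gives

$$\nu M(\Lambda)\le\Lambda P_o\le\nu M(\lambda).$$

The mean number of blocked channels is $\nu\tau_b$. This number is $n$ when the bundle is closed, and lies between $0$ and $n-1$ otherwise. Hence

$$n(1-P_o)\le\nu\tau_b\le n-P_o .$$

Eliminating $\nu$ and using $M\ge N$ gives Eq. (4). ∎

### B. Solvable limit: rare blockages

**Proposition 4.** *Let $G=\delta_\tau$ and $\gamma=\Lambda^N\tau^{N-1}/(N-1)!$. If $\Lambda\tau\to0$ with $N$, $n$ and $\beta=\gamma\tau_b$ fixed, then*

$$1-P_o\longrightarrow\frac{w_n}{\sum_{i=0}^n w_i},\qquad w_i=\frac{\beta^i}{i!}\Big[\frac{(n-i)!}{n!}\Big]^{N-1}.\tag{5}$$

*Proof.* Call $N$ arrivals spanning less than $\tau$ a cluster. In a stream of intensity $\Lambda$, the mean number of clusters starting per unit time is $\gamma$. Cut time into blocks of length $h=\sqrt{\tau/\Lambda}$, so that $\tau\ll h\ll1/\Lambda$. A block contains a cluster with probability between $e^{-\Lambda h}\gamma(h-\tau)$ and $\gamma h$. The mean number of clusters straddling its end is at most $\gamma\tau$. In units of $1/\gamma$, the time of the first cluster therefore converges to an exponential variable of rate $1$. At intensity $\Lambda/k$ the limiting rate is $k^{-N}$.

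Start the bundle in $\varnothing$. A fixed interval of rescaled time contains a bounded number of blockages and releases. With probability $1-O(\Lambda\tau)$, none of them is followed by an arrival within a time $\tau$. In that case, emptying the open channels at each of these events does not affect later blockages. By induction over the events, the number $i$ of blocked channels converges to a loss system with holding time $\beta$. Its arrival rates are $\alpha_i=(n-i)^{1-N}$ for $i<n$, and $\alpha_n=0$. The stationary law of such a system is proportional to $\alpha_0\cdots\alpha_{i-1}\beta^i/i!$ for any holding-time law of mean $\beta$ [8].

It remains to exchange this limit with the long-time limit. Consider a window of length $\tau_b+\tau$. With probability tending to $e^{-\beta}$, the total input has no cluster in the window and no arrival in its final interval of length $\tau$. The bundle then ends the window in $\varnothing$, whatever its initial state. Convergence to the steady state is thus geometric in rescaled time, uniformly in the limit. ∎

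### C. Solvable limit: large capacity

Call the bundle *sealed* if particles leave only when a blockage is released. Each channel is then either open, with a content in $\{0,\dots,N-1\}$, or blocked, with an age in $[0,\tau_b)$. Give each content weight $1$ and the ages density $\Lambda$, and let $\rho$ be the product of these measures over the channels.

The sealed bundle is a closed processor-sharing network, and its stationary law has the classical product form [9]

$$\pi=\frac{k!\,\rho}{Z},\qquad Z\le n!\,(N+\Lambda\tau_b)^n,\tag{6}$$

where $k$ is the number of open channels. To check this, write $p_k=k!\Lambda^{n-k}$ for the unnormalized density. A state with $k\ge1$ loses mass at rate $\Lambda p_k$. Each of its open channels supplies $\Lambda p_k/k=p_{k-1}$, through an arrival or a release. The same identity is the boundary condition at age zero.

Summing Eq. (6) gives Erlang's formula,

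$$1-P_o=E_n(A)\equiv\frac{A^n/n!}{\sum_{i=0}^nA^i/i!},\qquad A=\frac{\Lambda\tau_b}{N}=\frac{n\tau_b}{\tau_f},\tag{7}$$

where $\tau_f=N/\lambda$ is the *filling time*. By the *large-capacity limit* we mean

$$N\to\infty\quad\text{with } n,\ \tau_b,\ \tau,\ \tau_f\text{ fixed and }\tau_f<\tau.\tag{8}$$

**Lemma 5.** *In the limit (8), the mean time for the sealed bundle to reach $\varnothing$ is $O(N^{2n+1})$, uniformly in the initial state.*

The proof is in Appendix A. The lemma lets us transfer Eq. (7) to constant transit times.

**Proposition 6.** *For $G=\delta_\tau$, in the limit (8), $P_o\to1-E_n(A)$.*

*Proof.* Whatever its present state, a channel stays open for a further time $\tau$ only if it receives fewer than $N$ particles in that time. Since $\tau>\tau_f$, this has probability at most $e^{-cN}$. From time $\tau$ onward, the bundle therefore behaves like the sealed one for any polynomial duration, with probability tending to $1$. By Lemma 5, both bundles have polynomially bounded mean hitting times of $\varnothing$, uniformly in the initial state.

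Run one regeneration cycle of each with the same drivers. They separate with exponentially small probability, and then need only a polynomial mean time to finish. Their mean cycle lengths and mean open times thus differ by exponentially small amounts. The mean cycle lengths are at least $1/\Lambda$, and the claim follows. ∎

## IV. Flux minimization

### A. Coupled versus uncoupled channels

An uncoupled bundle consists of $n$ independent channels, each fed at intensity $\lambda$.

**Theorem 7.** *For every transit law and all parameters,*

$$n^{1-N}\le\frac{J(\Lambda)}{n\,j(\lambda)}\le2-\frac1n.\tag{9}$$

*For every $N$ and $n$, the infimum of this ratio is $n^{1-N}$, even if one requires $G=\delta_\tau$ and $\tau_b>\tau$. Its supremum over all parameters, including $N$ and $n$, is $2$.*

*Proof.* Equations (1), (2) and (4) give

$$\frac{J}{nj}\ge\frac{1+\lambda\tau_b/M(\lambda)}{1+\lambda\tau_b/M(\Lambda)}\ge\frac{M(\Lambda)}{M(\lambda)}\ge n^{1-N}.$$

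With $x=\Lambda\tau_b/M(\lambda)$, they also bound the ratio above by $\min\{(n+x)/n,\,(n+x)/(1+x)\}$. This is at most its value $2-1/n$ at $x=n-1$.

For the infimum, take the limit of Proposition 4, in which $\tau_b/\tau\to\infty$. Applied to one channel of intensity $\lambda$, that proposition gives $j/\lambda\to1/(1+\beta n^{-N})$. Now let $\beta\to\infty$. The limiting value of $P_o$ is asymptotic to $w_{n-1}/w_n=n/\beta$, and that of $j/\lambda$ is asymptotic to $n^N/\beta$. Their ratio tends to $n^{1-N}$.

For $N=1$ the bundle is sealed, and the ratio equals

$$K_n(A)=(1+A/n)\,[1-E_n(A)].\tag{10}$$

Since $E_n(n)\to0$ as $n\to\infty$, we have $K_n(n)\to2$. ∎

For $N=1$, the lower bound recovers the result of Ref. [7] that coupling never reduces the flux. For every $N\ge2$, the possible loss is unbounded as $n$ grows.

### B. Constant versus two-valued transit times

We now come to the main result. Put $\eta=1/(16n^3)$, and let $G_N$ be the law of a transit time equal to

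$$\begin{cases}\tau_0=(1-N^{-1/4})\,\tau_f&\text{with probability }1-\eta,\\ \tau_1&\text{with probability }\eta,\end{cases}\tag{11}$$

where $\tau_1\in[\tau,\infty)$ may depend on $N$. If $\tau_1=\tau$, no particle is slower than in the original model. If $\tau_1=\tau_0+(\tau-\tau_0)/\eta$, the mean transit time is exactly $\tau$.

**Theorem 8.** *Let $n\ge2$. For the laws $G_N$, in the limit (8), the stationary flux attains the lowest bound in Eq. (4):*

$$\frac J\Lambda\longrightarrow\frac{\tau_f}{\tau_f+\tau_b}.\tag{12}$$

The proof is in Appendix B. Together with Proposition 6, it shows that replacing $\delta_\tau$ by $G_N$ divides the flux, in the limit, by $K_n(A)$. This factor exceeds $1$ for all $n\ge2$ and $A>0$. Indeed, the mean $A(1-E_n)$ of Erlang's distribution exceeds $nE_n$, which is equivalent to $K_n(A)>1$.

Theorem 1 therefore fails for every $n\ge2$. By Eq. (4), no sequence of transit laws produces a larger loss in the limit (8). At $A=n$, the factor is $1.2$ for two channels and about $1.57$ for ten. It is always less than $2$.

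**Corollary 9.** *For every $\zeta\in(0,1)$ there are $n$, $N$, $\Lambda$ and $\tau<\tau_b$ for which each of the following changes reduces the stationary flux to less than $\frac12+\zeta$ times its value for $G=\delta_\tau$:*

1. *replacing $\delta_\tau$ by a suitable two-valued law supported in $[(1-\zeta)\tau,\tau]$;*
2. *replacing $\delta_\tau$ by a suitable two-valued law of mean $\tau$ supported in $[(1-\zeta)\tau,(1+\zeta)\tau]$.*

*Proof.* Choose $n$ with $1/K_n(n)<\frac12+\zeta$. Next choose $\tau_f<\tau<\tau_b$ so close together that $1/K_n(A)<\frac12+\zeta$ and $\tau-\tau_f<\eta\zeta\tau$. Finally take $N$ large and use the two choices of $\tau_1$ above. ∎

The idea of the construction is as follows. Channels that open and close in step gain nothing from sharing, and their flux is given by Eq. (12). An open period can last as long as $\tau_0$ only if all the channels are almost in step. Fast particles then start to leave, and they carry away most of the head start of the leading channels. This restores synchrony at every cycle. Away from synchrony, the bundle behaves as if sealed.

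The difficulty is to prove that the synchronized state dominates the steady state. For $n\ge3$, the sealed dynamics repels nearby trajectories, and a partial leak could in principle create competing traps. We exclude this by a recurrence argument based on the flatness of the measure (6).

## V. Discussion

For one channel, shortening or dispersing a constant transit time never lowers the flux. In a coupled bundle, an arbitrarily small change of either kind can remove the whole benefit of coupling. The steady state of a bundle can therefore depend strongly on the transport mechanism. We have also determined how far the comparison of coupled and uncoupled channels in Ref. [7] extends beyond $N=1$: the best universal lower bound on their flux ratio is $N_c^{1-N}$.

These extremes are limits. The first requires very long blockages in Theorem 7, and the second very large capacities in Theorem 8, where we have not tried to optimize the constants. We have not determined the best upper constant in Eq. (9) for fixed $N_c$. Nor do we know whether dispersion can cost more than a factor of two outside the limit (8), or when a smooth law such as the exponential synchronizes a bundle.

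## Appendix A: Time needed to empty the sealed bundle

We prove Lemma 5 by a version of the canonical path method [14]. Let $u(x)$ be the mean time to reach $\varnothing$ from the state $x$.

For fixed $N$, the function $u$ is bounded. Indeed, $[0,\tau_b]$ contains an interval of length $\tau_b/(n+1)$ with no release. If $nN$ particles arrive in it, and none in the following time $\tau_b$, the bundle reaches $\varnothing$.

Let $\phi_s$ be the evolution without arrivals, and let $Q$ be the transition kernel of one arrival. Put

$$\Gamma(x)=\int Q(x,dy)\,[u(y)-u(x)]^2 .$$

Conditioning on the first arrival shows that $u(\phi_sx)$ is absolutely continuous in $s$. Until $\varnothing$ is reached,

$$\frac{d}{ds}u(\phi_sx)=-1-\Lambda\,(Qu-u)(\phi_sx).\tag{A1}$$

The stationary mean of $u^2$ is constant in time, and $u(\varnothing)=0$. Hence

$$0=\pi\big[-2u-2\Lambda u(Qu-u)+\Lambda(Q(u^2)-u^2)\big]=\Lambda\pi(\Gamma)-2\pi(u).\tag{A2}$$

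Integrating Eq. (A1) gives

$$u(x)\le u(\phi_{\tau_b}x)+\tau_b+\Lambda\int_0^{\tau_b}\sqrt{\Gamma(\phi_sx)}\,ds.\tag{A3}$$

On each channel, $\phi_s$ translates the ages and sends mass at most $\Lambda\tau_b$ to content zero. The image of $\pi$ under $\phi_s$ is therefore at most $n!(1+\Lambda\tau_b)^n\pi$.

In the state $\phi_{\tau_b}x$ all channels are open. This state can be reached from $\varnothing$ by fewer than $nN$ arrivals, through states of mass $n!/Z$. Each of these arrivals has $Q$-probability $1/n$, so it changes $u$ by at most $\sqrt{Z\pi(\Gamma)}$.

Average Eq. (A3) over $\pi$, and use the Cauchy–Schwarz inequality and Eq. (A2). Since $\Lambda$ is proportional to $N$ and $Z=O(N^n)$, we get

$$\pi(u)\le\tau_b+O(N^{1+n/2})\sqrt{\pi(u)/N}.$$

Thus $\pi(u)=O(N^{n+1})$.

Finally, start from any state. The channels that are blocked at time $\tau_b$ were blocked by distinct arrivals in $(0,\tau_b]$. If $k$ channels are open, the joint density of the ages of the others is therefore at most $\Lambda^{n-k}$. The law at time $\tau_b$ is thus at most $\rho\le Z\pi$. It follows that $u\le\tau_b+Z\pi(u)=O(N^{2n+1})$. ∎

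## Appendix B: Full analysis of the synchronizing example

We prove Theorem 8. As in Freidlin–Wentzell theory [15], we compare the cost of entering a trap with the cost of leaving it.

### 1. Notation

Take $\tau_f=1$, so that $\lambda=N$. Put $\epsilon=N^{-1/4}$ and $\kappa=1/(16n^2)$, so that $\tau_0=1-\epsilon$. A particle is *fast* if its transit time is $\tau_0$.

Write the position of the $N$th point of a driver as $1+\epsilon\omega$. This position has a gamma law, so $\omega$ has density

$$\exp\{-\sqrt N\,[\omega^2/2+o(1)]\},\tag{B1}$$

uniformly on bounded sets. For fixed $c>0$, the probability that $|\omega|>c$ is $\exp\{-\sqrt N[c^2/2+o(1)]\}$.

Call a driver *smooth* if, in every subinterval of $[0,2]$ of length at most $\sqrt\epsilon$, the numbers of points and of fast points are within $N\epsilon^{9/8}$ of their means. Chernoff's bound on a grid of mesh $1/N$ shows that smoothness fails with probability $O(e^{-cN^{9/16}})$. This is negligible on the scale of Eq. (B1).

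A *tight release* is the release of one channel while all the others are blocked and due for release within a time $\sqrt\epsilon$. Number the channels by their release times $0=\epsilon a_1\le\dots\le\epsilon a_n$, and define

$$v_1=0,\qquad g_i=v_{i+1}-v_i=\frac ni\,(a_{i+1}-a_i),\qquad \bar v=\frac1n\sum_iv_i .$$

If no blockage intervenes, Eq. (3) shows that channel $i$ opens at clock time $\epsilon v_i$. Note that $a_i\le v_i$ and $a_n=v_n-\bar v$. Up to labels, the gap vector $g\in[0,\infty)^{n-1}$ determines the state. We use the $\ell^1$ norm, so $|g|=v_n$. The *trap* is the set of tight releases with $|g|\le1/2$.

Finally, let $\Phi$ be the diagonal matrix with entries

$$\mu_i=\frac{n-i}{i},\qquad 1\le i\le n-1 .$$

Its determinant is $1$.

### 2. One cycle

**Lemma B1.** *Fix $R,\delta>0$. Start from a tight release with $|g|\le R$, and suppose the $n$ drivers are smooth, with $|\omega_i|\le R$. For large $N$ the following hold.*

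*(a) Every channel blocks at time $1+O(\epsilon)$, and the next release is tight. Its gap vector $g'$ is bounded. It is $\Phi$ times the vector of consecutive gaps of the numbers $v_i+\hat\omega_i$, arranged in increasing order. Here $\hat\omega_i\ge\omega_i$, with equality if no particle left channel $i$ while it was open.*

*(b) If $\frac1n\sum_l|v_i-v_l|>1+\max_l\omega_l$ for every $i$, then $\hat\omega=\omega$. In this case smoothness is not needed.*

*(c) If $\bar v>1+\omega_1$ and $\omega_1\le v_i+\omega_i$ for all $i$, then $g_1'\ge(n-1)\min_{i\ge2}(v_i+\omega_i-\omega_1)$.*

*(d) If all $|\omega_i|\le\kappa$ and $\bar v\le1+\min_i\omega_i-\delta$, then $|g'|\le1/2$.*

*Proof.* Set $V(0)=0$. No channel blocks before clock time $1-\epsilon R$. For bounded $s$, write

$$V(\epsilon s)=\epsilon U(s),\qquad V(\tau_0+\epsilon s)=\tau_0+\epsilon W(s),$$

with $U(s)=0$ for $s<0$. Then $U(a_i)=v_i$, the slope of $U$ is at least $n/(n-1)$ on $(0,a_n)$, and $U(s)=s+\bar v$ for $s\ge a_n$. Similarly, $W(s)=s+\bar v$ until the first blockage. Between the first and last blockages, $W'\ge n/(n-1)$.

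By time $\tau_0+\epsilon s$, the particles that have left an open channel are exactly the fast ones that entered by time $\epsilon s$. By smoothness, channel $i$, while open, therefore holds $N[1+\epsilon Y_i(s)+o(\epsilon)]$ particles, where

$$Y_i(s)=W(s)-1-v_i-\omega_i-(1-\eta)\,[U(s)-v_i]_+ .\tag{B2}$$

For $s\ge a_n$ this gives

$$Y_i(s)\ge\eta\,(s+\bar v-v_i)-1-\omega_i,\tag{B3}$$

with equality until the first blockage.

(a) By Eq. (B3), all channels block at bounded values of $s$. Write the clock time at which channel $i$ blocks as $1+\epsilon(v_i+\hat\omega_i)$. It needs at least $N$ arrivals to block, so $\hat\omega_i\ge\omega_i$. Between the $i$th and $(i+1)$st blockages, $dt=(n-i)\,dV/n$. The releases reproduce these real-time gaps, and the definition of $g'$ multiplies them by $n/i$.

(b) In the sealed bundle, channel $i$ is open over the clock interval $[\epsilon v_i,\,1+\epsilon(v_i+\omega_i)]$. By Eq. (3), its real open time is $1/n$ times the sum of the overlaps of this interval with all $n$ such intervals. This is at most

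$$1+\epsilon\max_l\omega_l-\frac\epsilon n\sum_l|v_i-v_l|<\tau_0 .$$

No particle has time to leave, so the actual cycle is the sealed one.

(c) Channel 1 receives its $N$th particle before any other channel can block, at time $1+\epsilon(\omega_1-\bar v)<\tau_0$. Hence $\hat\omega_1=\omega_1$, and (a) applies.

(d) Before the first blockage, $Y_i$ increases until $s=a_i$, where it is at most $\bar v-1-\omega_i\le-\delta$. It then decreases until $s=a_n$, because $(1-\eta)n/(n-1)>1$. The first blockage thus occurs after $s=a_n$.

At that moment one of the $Y_i$ is $o(1)$. By the equality in Eq. (B3), and since $v_n\le n\bar v\le2n$, any two of them differ by at most $\eta v_n+2\kappa\le1/(4n^2)$. Afterwards $Y_i'\ge1/n$ for every open channel. All the blockages therefore lie in an $s$-interval of length $1/(4n)+o(1)$. Hence $|g'|\le1/4+o(1)$. ∎

We shall need one consequence of (b). Suppose that $|g|\ge3n$ and $d=|\Phi^{-1}g'-g|\le1$. The step from $g$ to $g'$ is realized by taking $|\omega_1|\le1/N$ and $\omega_{i+1}-\omega_i=(\Phi^{-1}g'-g)_i$. By Eq. (B1), the transition law dominates the density

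$$\exp\{-\sqrt N\,[nd^2+o(1)]\}\tag{B4}$$

at such $g'$, uniformly for bounded $g$.

### 3. Return to approximate synchrony

Put $H=N^{2n+2}$.

**Lemma B2.** *There is a constant $C_0\ge3n$, depending only on $n$, with the following property. Let $D=\{g:|g|\le C_0\}$. From any state, a tight release in $D$ occurs within time $H$ with probability $1-o(1)$. From a tight release outside $D$, with probability $1-o(1)$, no particle leaves an open channel before this happens. Both estimates are uniform in the initial state.*

*Proof.* Call a driver *regular* if $\omega\le1$ and if, read at unit speed, it causes a blockage by time $\tau_0+2\epsilon/\eta$. Ignoring blockage, the content at that time is Poisson with mean $N(1+\epsilon)$. Regularity therefore fails with probability $O(e^{-c\sqrt N})$.

Only polynomially many drivers are used by time $H$, so we may assume that all are regular. This includes the unread parts of those in use initially. Faster reading and extra particles can only hasten a blockage. The initial open periods thus end by time $2$, and later ones last at most $\tau_0+2\epsilon/\eta$.

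Suppose that an open period starting at $t_0$ lasts at least $\tau_0$. No particle leaves it before $t_0+\tau_0$, so the clock advances by at most $1+\epsilon$ over $[t_0,t_0+\tau_0]$. The clock speed is at least $1$ there, and at least $1+1/n$ whenever some channel is blocked. The total time in this interval during which some channel is blocked is thus at most $2n\epsilon$.

A blockage lasts $\tau_b>2n\epsilon$. Hence every channel is open throughout $(t_0+2n\epsilon,\;t_0+\tau_0-2n\epsilon)$. By the bound on their lengths, these $n$ open periods all began within $O(\epsilon)$ of $t_0$, with a constant depending only on $n$. If $t_0\ge3$, or if the process started from a tight release, they all began with releases. The first of these is a tight release in $D$, for a suitable $C_0$.

It remains to produce an open period of length $\tau_0$ starting after time $3$. From time $5$, the bundle agrees with a sealed bundle until such a period occurs. By Lemma 5, the sealed bundle reaches $\varnothing$ by time $H-1$ with probability $1-o(1)$. All its channels then stay open for a further time $\tau_0$ with probability $1-o(1)$.

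This proves the first assertion. The second follows because an exit from an open channel requires an open period of length at least $\tau_0$. ∎

### 4. Entering the trap

**Lemma B3.** *Fix $\sigma>0$. For large $N$, starting from any tight release in $D$, the trap is reached within time $2H$ with probability at least $e^{-\sigma\sqrt N}$.*

*Proof.* Say that an event *costs at most* $c$ if its probability is at least $\exp\{-\sqrt N[c+o(1)]\}$. By Eq. (B1), confining each $\omega_i$ to a fixed interval that contains $\omega_i^*$ costs at most $\frac12\sum_i(\omega_i^*)^2$. Requiring smoothness adds nothing. Successive cycles have independent drivers, so their costs add.

Fix a small $\delta\le\kappa/3$. We construct a route to the trap of cost $O(\delta^2)$, with a constant depending only on $n$. Except in Step 3, the number of cycles and the size of the gaps are bounded in terms of $n$ and $\delta$.

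If $\bar v\le1+\delta$, require $2\delta\le\omega_i\le3\delta$ for all $i$. Lemma B1(d) then gives entry into the trap, at cost $O(\delta^2)$. It therefore suffices to reach $\bar v\le1+\delta$, and we stop as soon as this happens.

For $n=2$, the matrix $\Phi$ is the identity, and the left side of the condition in Lemma B1(b) is $\bar v$. Require $2\delta^2\le\omega_1\le3\delta^2$ and $|\omega_2|\le\delta^2$ in each cycle. The gap then decreases by at least $\delta^2$ per cycle, at cost $O(\delta^4)$. At most $C_0/\delta^2$ cycles are needed, which settles this case.

Now let $n\ge3$, so that $\mu_1\ge2$.

*Step 1: leaving $D$.* In the first cycle, require $-3\delta\le\omega_1\le-2\delta$ and $|\omega_i|\le\delta$ for $i\ge2$. This costs $O(\delta^2)$, and Lemma B1(c) gives $g_1'\ge2\delta$. In later cycles, require all $|\omega_i|\le\delta/4$, at no cost. Then

$$g_1'\ge2(g_1-\delta/2)\ge g_1+\delta .$$

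Unless we stop earlier, we reach a state with $g_1\ge C_0+1$ after a bounded number of cycles. By Lemma B1(a), it satisfies $|g|\le R$ for some $R=R(n,\delta)$.

*Step 2: spreading over a large box.* For this $g$, define

$$B_{\rm out}=\prod_{i<n/2}\big[\mu_i^Lg_i,\ \mu_i^L(g_i+\delta)\big]\times\prod_{i\ge n/2}[0,\delta].$$

Its volume is at least $2^L\delta^{n-1}$. Choose $L=L(n,\delta)\ge2$ so large that

$$\operatorname{vol}B_{\rm out}\ge4\operatorname{vol}D,\qquad R^2/L\le\delta^2,\qquad \mu_i^LR\le\delta\ \text{ for } i>n/2 .$$

Join $g=g^{(0)}$ to any $y=g^{(L)}\in B_{\rm out}$ by the following path. For $0<l<L$, put

$$g_i^{(l)}=\begin{cases}\mu_i^{\,l-L}y_i,& i<n/2,\\ g_i+(l/L)(y_i-g_i),& i=n/2,\\ \mu_i^{\,l}g_i,& i>n/2.\end{cases}$$

Consider the errors $\Phi^{-1}g^{(l+1)}-g^{(l)}$. In the expanding coordinates they are $O(\delta)$ at the first step and zero afterwards. In the contracting coordinates they are $O(\delta)$ at the last step and zero before. In the middle coordinate they are at most $R/L$ at every step. The sum of their squared norms is thus $O(\delta^2)$.

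The first gap exceeds $3n$ along the path. We may therefore multiply the densities (B4) and integrate the intermediate points over boxes of side $1/N$. The law after $L$ cycles then dominates the density $\exp\{-\sqrt N[O(\delta^2)+o(1)]\}$ on all of $B_{\rm out}$.

*Step 3: recurrence.* Let $B_{\rm in}=\Phi^{-L'}B_{\rm out}$. Choose $L'=L'(n,\delta)\ge1$ so large that the gaps with $i\le n/2$ are at most $\delta$ throughout $B_{\rm in}$. The two boxes have equal volume, since $\det\Phi=1$. The boxes $\Phi^lB_{\rm in}$, for $0\le l\le L'$, are separated from one another in the first coordinate. Also, $B_{\rm out}$ is disjoint from $D$.

In the *sealed* bundle, the gap vectors at successive tight releases form a Markov chain. By Eq. (6), the stationary density is constant on fully blocked states. The stationary rate of tight releases with gaps in $dg$ is therefore proportional to $dg$. Hence Lebesgue measure, which is finite on the state space of this chain, is invariant.

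For disjoint sets $X$ and $Y$, put

$$f(X,Y)=\int_X\Pr\nolimits_y(\text{the chain visits }Y\text{ before returning to }X)\,dy .$$

Passages from $X$ to $Y$ and from $Y$ to $X$ alternate, so stationarity gives $f(X,Y)=f(Y,X)$.

Start the chain uniformly in $B_{\rm in}$. Each $\omega_i$ tends to zero in probability. With probability $1-o(1)$, the chain therefore follows $\Phi$ to within $o(1)$ for $L'$ steps and lands in $B_{\rm out}$. Consequently

$$f(B_{\rm out},B_{\rm in})=f(B_{\rm in},B_{\rm out})=[1-o(1)]\operatorname{vol}B_{\rm out}.$$

On the other hand,

$$f(B_{\rm out},D)=f(D,B_{\rm out})\le\operatorname{vol}D\le\tfrac14\operatorname{vol}B_{\rm out}.$$

From a uniform point of $B_{\rm out}$, the sealed chain thus visits $B_{\rm in}$ strictly before $D$ with probability at least $3/4-o(1)$. By Lemma B2, the actual bundle does the same, within time $H$, with probability at least $1/2$. These estimates are uniform in $g$, because the boxes have fixed side lengths and bounded positions.

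Combined with Step 2, this shows that reaching $B_{\rm in}\setminus D$ costs $O(\delta^2)$.

*Step 4: approach along the contracting directions.* In $B_{\rm in}\setminus D$ we have $|g|>3n$, so Eq. (B4) applies. Fix a tolerance $r\in(0,\delta)$. At cost $O(\delta^2)$, one cycle brings all gaps with $i\le n/2$ below $r$ and keeps the others bounded. From then on, require all $|\omega_i|\le r$, at no cost.

Let $q=\lfloor n/2\rfloor+1$. Then $v_q=\sum_{i\le n/2}g_i$ is a median of $v_1,\dots,v_n$. For every $i$,

$$\frac1n\sum_l|v_i-v_l|\ge\frac1n\sum_l|v_q-v_l|\ge\bar v-v_q .$$

Lemma B1(b) therefore applies as long as $\bar v>1+\delta$ and $v_q+r<\delta$. In each such cycle, $g'=\Phi g+O(r)$.

Without these errors, and with the gaps $i\le n/2$ equal to zero, those gaps would stay zero and the others would decay geometrically. We would then have $\bar v\le1$ after a number of cycles bounded in terms of $n$ and $\delta$. Choose $r$ small in terms of this number. The condition $v_q+r<\delta$ then persists until $\bar v\le1+\delta$.

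The whole route costs $O(\delta^2)$ and takes time at most $H+O(1)$. Choosing $\delta$ small in terms of $\sigma$ proves the lemma. ∎

### 5. The stationary flux

Apply Lemmas B2 and B3 repeatedly, with $\sigma=\kappa^2/6$. From any state, the mean time to reach the trap is then at most

$$T_N=6H\,e^{\kappa^2\sqrt N/6}.$$

Consider a cycle that starts in the trap. Call it *good* if every channel blocks at time $1+O(\epsilon)$ and the next release is again in the trap. The constant here is that of Lemma B1(a) with $R=1$. By Lemma B1(a) and (d), with $\delta=1/4$, the cycle is good whenever its drivers are smooth and all $|\omega_i|\le\kappa$. For large $N$, it therefore fails with probability at most

$$p_N=e^{-\kappa^2\sqrt N/3}.$$

Whether it has failed is known within a time $\tau_b+2$ of its start.

At most $1+t/\tau_b$ cycles start in the trap during $[0,t]$. By the Markov property, the mean time in $[0,t]$ spent outside good cycles is at most

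$$T_N+(1+t/\tau_b)\,p_N\,(T_N+\tau_b+2).$$

Divide by $t$ and let $t\to\infty$. The stationary fraction of time outside good cycles is $O(p_NT_N)$, which tends to zero as $N\to\infty$.

A good cycle lasts $1+\tau_b+O(\epsilon)$, and the bundle is open for a time $1+O(\epsilon)$ during it. Hence $P_o\to1/(1+\tau_b)$. Restoring the unit of time gives Eq. (12). ∎

## References

[1] N. Roussel, T. L. H. Nguyen, and P. Coussot, Phys. Rev. Lett. **98**, 114502 (2007).

[2] A. Gabrielli, J. Talbot, and P. Viot, Phys. Rev. Lett. **110**, 170601 (2013); arXiv:1303.4918. This paper also gives the mean blocking time for $N=2$ with distributed transit times.

[3] C. Barré, J. Talbot, and P. Viot, EPL **104**, 60005 (2013).

[4] C. Barré, J. Talbot, P. Viot, L. Angelani, and A. Gabrielli, "Generalized model of blockage in particulate flow limited by channel carrying capacity," arXiv:1505.03724.

[5] G. Page, J. Resing, P. Viot, and J. Talbot, J. Stat. Mech. (2018) 063213; arXiv:1803.04406.

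[6] C. Barré, G. Page, J. Talbot, and P. Viot, J. Phys.: Condens. Matter **30**, 304004 (2018); arXiv:1803.09629.

[7] C. Barré, G. Page, J. Talbot, and P. Viot, "Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels," arXiv:1902.01725.

[8] S. L. Brumelle, Math. Oper. Res. **3**, 10 (1978); S. Zachary, J. Appl. Probab. **44**, 238 (2007).

[9] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios, J. ACM **22**, 248 (1975).

[10] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[11] S. Floyd and V. Jacobson, IEEE/ACM Trans. Netw. **2**, 122 (1994).

[12] D. Helbing, I. Farkas, and T. Vicsek, Nature **407**, 487 (2000).

[13] D. Slepian, Bell Syst. Tech. J. **41**, 463 (1962); G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 19.

[14] P. Diaconis and D. Stroock, Ann. Appl. Probab. **1**, 36 (1991).

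[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).
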